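# Ill-Conditioned Gaussian Matrix Sensing using Overparameterized Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyond rank one, known guarantees for plain alternating minimization in matrix sensing need a number of measurements that is polynomial in the condition number and superlinear in the rank. We show that, for Gaussian measurements, a constant factor of extra columns in the factors essentially removes both costs. Fix $\eta\in(0,1)$ and $\alpha\ge1$, and let $M$ be any $n\times n$ matrix of rank $k$, with $n$ large. Run alternating minimization from a random start with $p\ge C_0(k+\log n)$ columns, where $C_0$ depends only on $\eta$ and $\alpha$. Use the same $d$ measurements in every step, where $n^{1+\eta}p\le d\le n^2$. With high probability, the relative error is at most $n^{-\alpha}$ after $O(\alpha/\eta^2)$ least squares steps, whatever the singular values of $M$. If the condition number is at most $n^{\alpha-1}$, the iterates then converge linearly to $M$. The bound is stable under Gaussian noise. The proof compares alternating minimization on reused data with an orthogonal iteration driven by exactly Gaussian noise.

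## 1 Introduction

Alternating minimization fits a low-rank matrix by writing it as $UV^\dagger$ and solving for the two factors in turn. It needs no step size and no singular value decomposition. In practice it is started at random, it uses all the data in every step, and it is often given more columns than the true rank. We analyze the method in this form.

The **low-rank matrix sensing (LRMS) problem** [RFP07] is to recover a rank-$k$ matrix $M\in\mathbb R^{n\times n}$ from $d$ measurements $b_i=\langle A_i,M\rangle$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $M$, and let $\kappa=\sigma_1/\sigma_k$. For Gaussian $A_i$, nuclear norm minimization and singular value projection succeed with $d=O(kn)$ for every $\kappa$ [CP11, JMD10]. Both repeatedly decompose $n\times n$ matrices.

**RIP-based analysis:** Our starting point is [Ano], developed in full in [JNS13]. These works view alternating minimization as a noisy orthogonal iteration and bound the noise by the restricted isometry property (RIP). They use a spectral start, and [Ano] needs an RIP constant below $1/(10k\kappa)$. For Gaussian measurements this means $d$ of order $\kappa^2k^3n$. Later progress is of three kinds.

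1. Modified algorithms: a stagewise method removes $\kappa$, at the price of an RIP constant of order $k^{-2}$ [JNS13]. For matrix completion, deflation and fresh samples give a logarithmic dependence on $\kappa$ and a high power of $k$ [HW14].

2. Rank one: the plain method converges from a random start with $O(n\log^4n)$ measurements [LS23]. With fresh samples in each step, its behavior is known sharply [CLP24].

3. Other factorized methods: gradient descent and its scaled version succeed from a spectral start with $O(\kappa^2kn)$ measurements [SZ24, LH26]. Whether the dependence on $\kappa$ is needed is asked in [SZ24]. An overparameterized, preconditioned method works from a small random start, with a sample size that is still polynomial in $\kappa$ [XSCM23].

In this work, we show that plain alternating minimization recovers matrices of arbitrary rank and polynomial condition number from $O((k+\log n)\,n^{1+\eta})$ Gaussian measurements, for any fixed $\eta>0$. The method uses a random start, one set of measurements, and $O(k+\log n)$ columns. The measurement bound is within a factor $n^{\eta+o(1)}$ of the information-theoretic limit. To our knowledge it is the first such bound for the plain method beyond rank one.

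The result has limits. It does not cover factors with exactly $k$ columns or general RIP operators. Its constants grow very quickly as $\eta\to0$ or $\alpha\to\infty$.

Section 2 gives the algorithm and Section 3 states the guarantees. Section 4 reduces the algorithm to a Gaussian model, Section 5 analyzes that model, and Section 6 completes the proofs. Section 7 concludes.

## 2 Alternating Minimization Algorithm

Let $\mathcal A(X)_i=\langle A_i,X\rangle$, where the $A_i$ have independent $N(0,1/d)$ entries. We observe
$$b=\mathcal A(M)+\nu z,\qquad z\sim N(0,I_d/d),$$
where $z$ is independent of $\mathcal A$ and $\nu\ge0$.

**Algorithm 1** Alternating minimization with $p$ columns

> Input $b,\mathcal A,p$
> $U\leftarrow$ an $n\times p$ matrix with independent standard Gaussian entries
> **for** $t=1,2,\dots$ **do**
> &emsp;if $t$ is odd, $V\leftarrow\operatorname{argmin}_{V\in\mathbb R^{n\times p}}\|\mathcal A(UV^\dagger)-b\|_2^2$
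> &emsp;if $t$ is even, $U\leftarrow\operatorname{argmin}_{U\in\mathbb R^{n\times p}}\|\mathcal A(UV^\dagger)-b\|_2^2$
> &emsp;$X_t\leftarrow UV^\dagger$
> **end for**

Ties are broken by minimum norm. Only the span $S_t$ of the fixed factor matters at step $t$. The subspace $S_1$ is uniformly random. For $t$ odd, $S_{t+1}$ is the row space of $X_t$, and for $t$ even it is the column space. We write $\Pi_t$ for the orthogonal projector onto $S_t$.

## 3 Theoretical Guarantees

**Theorem 3.1.** *For every $\eta\in(0,1)$ and $\alpha\ge1$ there are constants $C_0,c_0,n_0>0$ and an integer $T=O(\alpha/\eta^2)$ with the following property. Let $n\ge n_0$, let $M\in\mathbb R^{n\times n}$ be a fixed matrix of rank $k\ge1$, and suppose that*
$$p\ge C_0(k+\log n),\qquad n^{1+\eta}p\le d\le n^2 .$$
*Then, with probability at least $1-e^{-c_0p}$, Algorithm 1 satisfies*
$$\|X_T-M\|_F\le n^{-\alpha}\|M\|_F+n^{\eta/3}\,\nu\sqrt{np/d}.$$

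No assumption is made on the singular values. The minimax error is of order $\nu\sqrt{nk/d}$ [CP11], so the noise term is optimal up to a factor $O(n^{\eta/3}\sqrt{p/k})$.

**Corollary 3.2.** *If also $\nu=0$ and $\kappa\le n^{\alpha-1}$, then on the same event*
$$\|X_{t+1}-M\|_F\le n^{-\eta/3}\|X_t-M\|_F\qquad\text{for all }t\ge T.$$

The difficulty lies in the small singular values. While the large ones are being fitted, the noise in the orthogonal iteration exceeds the small ones. Since the data are reused, this noise could steer the iterates away from the corresponding singular vectors, and RIP alone gives no control over this.

We show that the noise can be replaced by a Gaussian matrix plus a linear combination of past errors, with deterministic coefficients. The extra columns make the past errors quantitatively linearly independent, which forces the coefficients to be small. We can then follow the overlap with every singular vector, from above and below, as it rises out of the noise.

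Several ingredients have precedents. Extra columns are standard in randomized subspace iteration [HMT11, HP14]. The combination of past errors is the Onsager term of approximate message passing, where it is derived by Gaussian conditioning [Bol14, BM11]. State evolution for updates beyond first order is studied in [CCPV25]. Our comparison uses a Kac–Rice type density formula [AW09] and a small perturbation in the spirit of [BMN20].

### 3.1 Notation and preliminaries

Put
$$a=\alpha+1,\qquad m=\lceil 2/\eta\rceil,\qquad T=1+(m+1)\lceil 5a/\eta\rceil,$$
$$\delta=\sqrt{np/d},\qquad \gamma=\sqrt{p/n},\qquad \varepsilon=\sqrt{k/p}+\delta+\gamma .$$
Constants in $\lesssim$, $\asymp$ and $n^{O(1)}$ depend only on $\eta$ and $\alpha$, and never on $C_0$. Since $\delta,\gamma\le n^{-\eta/2}$, we can make $\varepsilon$ smaller than any such constant by taking $C_0$ and $n_0$ large. "With high probability" means with failure probability at most $n^{O(1)}e^{-cp}$, for a constant $c>0$ of the same kind.

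Scale so that $\|M\|_F^2+\nu^2=1$, and write $M=U_*\Sigma_*V_*^\dagger$. By rotational invariance we may take $U_*$ and $V_*$ to be Haar distributed, independent of each other and of everything else. Let $B_t=U_*$ for odd $t$ and $B_t=V_*$ for even $t$. **We write arguments for odd $t$; the even case follows by transposition.**

Extend $\mathcal A$ to $\mathbb R^{n\times n}\oplus\mathbb R$ by $\mathcal A(X,s)=\mathcal A(X)+sz$. This is still a matrix with independent $N(0,1/d)$ entries. Put
$$D_t=(M-X_t,\nu),\qquad \mathcal G=\mathcal A^\dagger\mathcal A .$$
The norm on this space is Euclidean. Let $\mathcal T_t$ be the space of matrices with columns in $S_t$, and let $\mathcal P_t(Y,s)=\Pi_tY$ be the projector onto it. Then $X_t\in\mathcal T_t$ is determined by the normal equation $\mathcal P_t\mathcal GD_t=0$.

We use three standard facts [Ver18].

- An $r\times s$ standard Gaussian matrix with $r\ge s$ has its singular values in $\sqrt r\pm(\sqrt s+x)$ with probability at least $1-2e^{-x^2/2}$. After adding a fixed matrix, the lower bound holds with $r-s$ in place of $r$. To see this, project away the column space of the fixed matrix.
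- An $L$-Lipschitz function of a Haar frame in $\mathbb R^n$ is sub-Gaussian at scale $L/\sqrt n$.
- (RIP) With high probability the following event $\mathcal E$ holds: $\|\mathcal A\|\le n$, and $|\langle Y,(\mathcal G-I)Y'\rangle|\lesssim\delta\|Y\|\|Y'\|$ whenever the matrix parts of $Y$ and $Y'$ have rank at most $2Tp$.

The loss never increases, because $X_{t-1}\in\mathcal T_t$. The normal equation reads $\mathcal P_tM-X_t=\mathcal P_t(I-\mathcal G)D_t$. Hence, on $\mathcal E$,
$$\|D_t\|\le\min(2,2\|D_r\|)\quad(r\le t),\qquad \|X_t-\mathcal P_tM\|_F\lesssim\delta\|D_t\|. \tag{1}$$

**Lemma 3.3.** *Suppose (1) holds at times $t$ and $t+1$. Let $I\subset[k]$, and let $M_I$ be the corresponding part of the SVD of $M$. If $\|\Pi_tB_tz\|\gtrsim\|z\|$ for all $z$ supported on $I$, then*
$$\|M-X_{t+1}\|_F\lesssim\delta\|D_t\|+\|M-M_I\|_F .$$

*Proof.* Since $X_t(I-\Pi_{t+1})=0$,
$$\|M_I(I-\Pi_{t+1})\|_F\lesssim\|\Pi_tM_I(I-\Pi_{t+1})\|_F\le\|X_t-\Pi_tM\|_F+\|M-M_I\|_F .$$
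Now apply (1) at times $t$ and $t+1$. ∎

## 4 Reduction to Noisy Orthogonal Iteration

### 4.1 Smoothing

Let $\tau=n^{-(a+7)(T+2)}$, and let $\Xi_1,\dots,\Xi_T$ be independent standard Gaussian matrices. The *smoothed iteration* starts from the same $S_1$ and chooses $X_t\in\mathcal T_t$ so that
$$\mathcal P_t\mathcal GD_t=\tau\mathcal P_t\Xi_t .$$
It is used only in the proof. Its iterates have rank $p$ almost surely on $\mathcal E$.

Call $(X_1,\dots,X_t)$ *regular* if, for every $s\le t$, the bounds (1) hold at time $s$ and
$$\|D_s\|\ge n^{-a},\qquad \operatorname{dist}\big(D_s,\operatorname{span}(D_1,\dots,D_{s-1})\big)\ge\tau .$$

**Lemma 4.1.** *With high probability, $\mathcal E$ holds and the smoothed iteration satisfies the following for all $t\le T$.*

1. *If $\|D_s\|\ge n^{-a}$ for all $s\le t$, then $(X_1,\dots,X_t)$ is regular.*
2. *If $\sigma_p(X_s)\ge n^{-a-1}$ for all $s<t$, then $X_t$ is within $n^{-a-2}$ of the $t$-th iterate of Algorithm 1 in Frobenius norm.*

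*Proof.* With high probability $\|\Xi_s\|_F\le2n$ for all $s$. Then $X_s$ is within $4n\tau$ of the least squares solution on $\mathcal T_s$, and (1) follows as before. Given $\mathcal A$ and the past, $X_s$ is Gaussian on $\mathcal T_s$ with covariance at least $\tau^2I/4$. Its projection onto the part of $\mathcal T_s$ orthogonal to $D_1,\dots,D_{s-1}$ has at least $np-T$ degrees of freedom. This gives the distance bound and proves the first claim.

The least squares solution equals $(\mathcal P\mathcal G\mathcal P+I-\mathcal P)^{-1}\mathcal P\mathcal G(M,\nu)$, where the inverse has norm at most 2. It is therefore $O(n^4)$-Lipschitz in the projector. Let $\Delta_s$ be the distance between the two iterates at time $s$, so that $\Delta_1\le4n\tau$. While $\Delta_s\le n^{-a-2}$, both iterates have rank $p$, and by Wedin's theorem [Wed72] their next projectors differ by $O(n^{a+1}\Delta_s)$. Thus $\Delta_{s+1}\le n^{a+6}\Delta_s+4n\tau$, and the choice of $\tau$ proves the second claim. ∎

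### 4.2 The Gaussian model

Let $L$ and $C$ be fixed lower triangular $t\times t$ matrices with $C_{ss}\in[1/3,3]$. Let $W_1,\dots,W_t\in\mathbb R^{n\times n}\oplus\mathbb R$ have independent $N(0,1/d)$ entries. The *$(L,C)$-model* starts from $S_1$ and chooses $X_s\in\mathcal T_s$ so that
$$\mathcal P_s\Big(\sum_{\ell\le s}L_{s\ell}W_\ell+\sum_{r\le s}C_{sr}D_r\Big)=\tau\mathcal P_s\Xi_s . \tag{2}$$
Write $L_s$ for row $s$ of $L$. An outcome of the model is *consistent* if, for all $s\le t$,
$$\|L_s\|\asymp\|D_s\|,\qquad \Big\|\sum_{r\le s}C_{sr}D_r-D_s\Big\|\lesssim\max_{\ell\le s}|\langle W_\ell,D_s\rangle|+\frac{\|D_s\|}{\sqrt d}. \tag{3}$$

**Lemma 4.2 (comparison).** *For each $t\le T$ there is a set $\mathcal N$ of $n^{O(1)}$ pairs $(L,C)$ such that the following holds. For all $M$ and $S_1$, and every measurable set $\mathcal B$ of regular trajectories of length $t$,*
$$\Pr[\mathcal E,\ \text{smoothed trajectory}\in\mathcal B]\le n^{O(1)}\sum_{(L,C)\in\mathcal N}\Pr_{L,C}[\text{trajectory}\in\mathcal B,\ \text{consistent}].$$

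*Proof.* We compare densities with respect to the iterated Lebesgue measure $dX_1\cdots dX_t$ on $\mathcal T_1,\dots,\mathcal T_t$. Let $\phi$ be the density of $N(0,\tau^2I_{np})$. On $\mathcal E$, the map $X_s\mapsto\mathcal P_s\mathcal GD_s$ is an affine bijection of $\mathcal T_s$. So the left side is the integral over $\mathcal B$ of
$$f=\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{s\le t}\det(\mathcal P_s\mathcal G|_{\mathcal T_s})\,\phi(\mathcal P_s\mathcal GD_s)\Big].$$
Fix a regular trajectory. In this expectation the $D_s$ and $\mathcal T_s$ are deterministic.

*Step 1: Bartlett decomposition.* Let $q_1,\dots,q_t$ be the Gram–Schmidt basis of $D_1,\dots,D_t$, and let $y_1,\dots,y_t$ be that of $\mathcal Aq_1,\dots,\mathcal Aq_t$. Put $H_\ell=\mathcal A^\dagger y_\ell$ and $L_{s\ell}=\langle H_\ell,D_s\rangle$. Then
$$\mathcal GD_s=\sum_{\ell\le s}L_{s\ell}H_\ell,\qquad\|L_s\|=\|\mathcal AD_s\|.$$

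By the Bartlett decomposition [Mui82], the $H_\ell$ are independent. The vector $H_\ell$ is orthogonal to $q_1,\dots,q_{\ell-1}$. Its coordinate $\rho_\ell$ along $q_\ell$ is positive with $d\rho_\ell^2\sim\chi^2_{d-\ell+1}$. Its other coordinates are independent $N(0,1/d)$ variables. Moreover,
$$\mathcal A=\sum_\ell y_\ell H_\ell^\dagger+P_y^\perp\mathcal A'P_q^\perp ,$$
where $P_y^\perp,P_q^\perp$ project off the $y_\ell$ and the $q_\ell$, and $\mathcal A'$ is a copy of $\mathcal A$ independent of the $y_\ell$ and $H_\ell$.

On $\mathcal E$ we have $\|H_\ell\|\le n$, $\rho_\ell\in[1/2,2]$ and $\|L_s\|/\|D_s\|\in[1/2,2]$. Let $\mathcal I$ be the indicator of these three conditions. It depends only on the $H_\ell$.

*Step 2: the determinants.* The difference $\mathcal A-\mathcal A'$ has rank at most $2t$, and $\|\mathcal A|_{\mathcal T_s}\|\le2$ on $\mathcal E$. By interlacing, the $s$-th determinant is at most $4^{2t}$ times the product of the $np-2t$ largest eigenvalues of the Gram matrix of $\mathcal A'|_{\mathcal T_s}$. This product is at most the sum of the $n^{O(1)}$ principal minors of that order.

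Each minor is a product of independent variables $\chi^2_{d-i}/d$ with $0\le i<np-2t$. Also $(\mathbb E(\chi^2_r)^t)^{1/t}\le r+2t$. Hölder's inequality therefore gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_s\det(\mathcal P_s\mathcal G|_{\mathcal T_s})\ \Big|\ y,H\Big]\le n^{O(1)}\,\mathcal I\,J^t,\qquad J=\prod_{i<np}\Big(1-\frac id\Big).$$

*Step 3: change of measure.* By Stirling's formula, the ratio of the density of $\rho_\ell$ to that of $N(1,1/d)$ is at most $n^{O(1)}\rho^{d-\ell}e^{d(1-\rho)}$, and
$$J\le n^{O(1)}(1-\delta^2)^{-(d-np)}e^{-np}.$$
Maximizing over $\rho>0$ gives
$$\rho^{d-\ell-np}e^{d(1-\rho)}\le(1-\delta^2)^{d-np-\ell}e^{np+\ell}.$$
Hence $J$ times the density ratio is at most $n^{O(1)}\rho^{np}$.

After replacing the law of $\rho_\ell$ by $N(1,1/d)$, we can write
$$H_\ell=W_\ell+q_\ell+\xi_\ell,\qquad \xi_\ell=-\sum_{r<\ell}\langle W_\ell,q_r\rangle q_r ,$$
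with $W_\ell$ as in the model. The $\xi_\ell$ are independent of all the $H_\ell$. At the cost of a constant factor, we may therefore include $\|\xi_\ell\|\le\sqrt{T/d}$ in $\mathcal I$.

Define $C$ by
$$\sum_{r\le s}C_{sr}D_r=\sum_{\ell\le s}L_{s\ell}(q_\ell+\xi_\ell).$$
Since $L_{ss}=\rho_s\langle q_s,D_s\rangle$, comparing coordinates along $q_s$ gives $C_{ss}=\rho_s$. We have shown that
$$f\le n^{O(1)}\,\mathbb E_W\Big[\mathcal I\prod_sC_{ss}^{np}\ \phi\Big(\mathcal P_s\Big(\sum_\ell L_{s\ell}W_\ell+\sum_rC_{sr}D_r\Big)\Big)\Big]. \tag{4}$$
When $\mathcal I=1$, (3) holds, because $L_{s\ell}=\langle q_\ell,D_s\rangle+\langle W_\ell+\xi_\ell,D_s\rangle$.

*Step 4: freezing the coefficients.* When $\mathcal I=1$, regularity bounds all entries of $L$ and $C$ by $n^{O(1)}$, and $\|W_\ell\|\le2n$. Round $(L,C)$ to a grid $\mathcal N$ whose mesh is a sufficiently small inverse power of $n$. This preserves (3), and it changes the product in (4) by at most a constant factor.

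For fixed $(L,C)$, that product is exactly the density of the model trajectory given $W$. Summing over $\mathcal N$ and integrating over $\mathcal B$ proves the lemma. ∎

## 5 Analysis of the Gaussian Model

**Proposition 5.1.** *Fix a length $t_0\le T$ and a pair $(L,C)$. With high probability, uniformly in $(L,C)$, the following holds. If the model trajectory is regular and consistent, then $\sigma_p(X_s)\ge n^{-a-1}$ for all $s\le t_0$, and*
$$\|M-X_{s+m+1}\|_F\lesssim n^{\eta/4}\delta\|D_s\|\qquad\text{whenever }s+m+1\le t_0 .$$

Dividing (2) by its diagonal coefficient gives
$$X_t=\mathcal P_tZ_t,\qquad Z_t=M+\tilde w_tN_t+\sum_{r<t}c_{tr}(M-X_r),\qquad c_{tr}=C_{tr}/C_{tt}. \tag{5}$$
Here $\tilde w_t=C_{tt}^{-1}\sqrt{n(\|L_t\|^2/d+\tau^2)}$. Each $N_t$ has independent $N(0,1/n)$ entries. The $N_t$ are correlated with one another, but the Gaussian vectors $((N_t)_{ij})_t$ are i.i.d. over $(i,j)$.

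Let $w_t=\min_{r\le t}\tilde w_r$, a deterministic nonincreasing sequence. For a regular and consistent outcome,
$$w_t\asymp\tilde w_t\asymp\delta\|D_t\|/\sqrt p . \tag{6}$$

### 5.1 The random events

A *word* $\omega$ is a product of at most $T$ matrices from $\{N_s,N_s^\dagger\}$, and the empty word is $I$. Let $\bar\Pi_t$ project onto $\bar S_t=S_t+S_{t-2}+\cdots$, with $\bar S_t=0$ for $t\le0$. Let $Q_t$ project onto the orthogonal complement of $\bar S_{t-1}+\operatorname{col}(B_{t+1})$.

**Lemma 5.2.** *With high probability the following hold.*

- **(G1)** *$\|N_s\|\le3$. The matrix part of $W_\ell$ has operator norm at most $3\sqrt{n/d}$, and its scalar part has absolute value at most $\sqrt{p/d}$.*
- **(G2)** *For all $u\in S_t$, $\ \|Q_tN_t^\dagger u\|\ge\frac12\|(I-\bar\Pi_{t-2})u\|$.*
- **(G3)** *For all words $\omega$ and $B,B'\in\{U_*,V_*\}$, we have $\|B^\dagger\omega\Pi_1\|\lesssim\gamma$, and $B^\dagger\omega B'$ is within $O(\gamma)$ of a bounded multiple of $I_k$.*
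- **(G4)** *For $x_1^\circ\in S_1$, put $x_{s+1}^\circ=N_s^\dagger x_s^\circ$ for odd $s$ and $x_{s+1}^\circ=N_sx_s^\circ$ for even $s$. For any $y_1,\dots,y_{t_0}\in\mathbb R^k$, we can choose $x_1^\circ$ with $\|x_1^\circ\|\lesssim\max_s\|y_s\|$ and $B_s^\dagger x_s^\circ=\gamma y_s$ for all $s$.*

*Proof.* (G1) is standard. For (G3), condition on the $N_s$ and $S_1$. Then apply concentration for the Haar frames $U_*,V_*$ and a union bound over nets of size $e^{O(p)}$.

For (G2), condition on $M$ and $S_1$. At each step $r<t$ reveal, for all $s$, the matrix $\Pi_rN_s$ if $r$ is odd and $N_s\Pi_r$ if $r$ is even. By (5), this determines $X_r$ and $S_{r+1}$. Each step reveals linear functionals chosen from earlier observations, so the block $(I-\bar\Pi_{t-2})N_t(I-\bar\Pi_{t-1})$ keeps its Gaussian law. Now
$$Q_tN_t^\dagger\Pi_t=Q_tN_t^\dagger\bar\Pi_{t-2}\Pi_t+Q_tN_t^\dagger(I-\bar\Pi_{t-2})\Pi_t .$$
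The first term is known and has rank at most $p$. Project away its column space. What remains is a Gaussian matrix with at least $0.9n$ rows and at most $p$ columns, applied to $(I-\bar\Pi_{t-2})u$. This proves (G2).

For (G4), apply the recursion to an orthonormal basis $Y_1$ of $S_1$, obtaining $Y_2,Y_3,\dots$. The argument for (G2), with $M=0$ and $c_{tr}=0$, shows that $Y_sv$ is at distance at least $2^{-s}\|v\|$ from the span of $Y_{s-2},Y_{s-4},\dots$. With (G1), it follows that $[Y_1,Y_3,\dots]$ and $[Y_2,Y_4,\dots]$ have smallest singular value $\gtrsim1$. Both are independent of $U_*$ and $V_*$.

Write $B_s=\hat B_s(\hat B_s^\dagger\hat B_s)^{-1/2}$, where $\hat B_s$ is one of two independent $n\times k$ matrices with $N(0,1/n)$ entries, according to the parity of $s$. Given the $Y_s$, the $t_0k\times p$ stack of the matrices $\hat B_s^\dagger Y_s$ is Gaussian with covariance $\gtrsim I/n$. It is thus the sum of a matrix with i.i.d. entries of variance $\asymp1/n$ and an independent matrix. Since $p\ge C_0k$, its smallest singular value is $\gtrsim\gamma$. As $\|\hat B_s\|\le2$ with high probability, (G4) follows. ∎

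The rest of this section is deterministic. Assume (G1)–(G4), regularity and consistency.

### 5.2 The predicted overlaps

Define diagonal $k\times k$ matrices, with all operations taken entrywise on the diagonal:
$$g_1=\gamma I,\qquad\Gamma_t=\min(I,g_t),\qquad g_{t+1}=\max(I,\Sigma_*/w_t)\,\Gamma_t .$$
The entries of $\Gamma_t$ are the predicted overlaps of $S_t$ with the singular vectors. An overlap stays at $\gamma$ while its singular value is below the noise level. It then grows as in the power method until it reaches 1. Both $g_t$ and $\Gamma_t$ are nondecreasing in $t$.

Let $\chi_t$ be the diagonal indicator of the entries with $g_t\ge1$, and set
$$e_t=\max\Big(\min(g_t,g_t^{-1}),\ \frac{w_{t-1}}{w_{t-2}}\,e_{t-2}\Big),$$
omitting the second term for $t\le2$. For $r<s$ of opposite parity,
$$e_r\le\Gamma_r,\qquad \frac{w_s}{w_r}e_r\le e_{s+1},\qquad\Sigma_*e_re_s\le w_rI. \tag{7}$$
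The first two bounds follow from the definition by induction.

We prove the third entrywise, by induction on $s$. If the maximum defining $e_s$ is attained by its first term, then $e_s\le g_{r+1}^{-1}$, while $\Sigma_*e_r\le\Sigma_*\Gamma_r\le w_rg_{r+1}$. Otherwise $e_s=(w_{s-1}/w_{s-2})e_{s-2}$. In that case, use the pair $(r,s-2)$ if $s>r+1$, and the pair $(r-1,r)$ if $s=r+1$.

For $x\in\mathbb R^n$ define the norm
$$|x|_t=\|x\|+\max_{\omega,B}\|\Gamma_t^{-1}B^\dagger\omega x\|,$$
where $B\in\{U_*,V_*\}$ and $\omega$ ranges over words of length at most $T+1-t$. This norm is nonincreasing in $t$. By (G1) and (G3),
$$|N_sx|_{t+1}+|N_s^\dagger x|_{t+1}\lesssim|x|_t,\qquad |Bh|_t\lesssim\|\Gamma_t^{-1}h\|. \tag{8}$$

**Lemma 5.3.** *For all $t\le t_0$ we have $\sigma_p(X_t)\gtrsim w_t$. Moreover, for all $x\in S_t$ and $z\in\mathbb R^k$:*

- **(H1)** $|x|_t\lesssim\|x\|$;
- **(H2)** $\|\Pi_tB_tz\|\gtrsim\|\Gamma_tz\|$;
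- **(H3)** $\|x\|\lesssim\|(I-\bar\Pi_{t-2})x\|+\|B_t^\dagger x\|$;
- **(H4)** $|(\Pi_tB_t-B_t\chi_t)z|_t\lesssim\|e_tz\|$.

*Proof.* At $t=1$, (H1) and (H4) follow from (G3), (H2) follows from (G4), and (H3) is trivial. Assume (H1)–(H4) up to time $t$. We bound $\sigma_p(X_t)$ and, if $t<t_0$, prove (H1)–(H4) at time $t+1$.

The constants may deteriorate at each step. There are at most $T$ steps, and $\varepsilon$ is chosen last.

*Step 1: the memory coefficients are small.* The rows of $M$ and of $X_r$, $r<t$, lie in $\bar S_{t-1}+\operatorname{col}(V_*)$. So (5) and (G2) give
$$\|Q_tX_t^\dagger u\|\gtrsim w_t\|(I-\bar\Pi_{t-2})u\|\qquad(u\in S_t). \tag{9}$$

Let $\tilde D_s=(I-U_*U_*^\dagger)(M-X_s)(I-V_*V_*^\dagger)$. By (1), $\|\tilde D_s\|_F\lesssim\delta\|D_s\|$. Apply (9) and (H3) on the vectors of $S_t$ orthogonal to $U_*$, which form a space of dimension at least $p-k$. Together with (6), this gives
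$$\|\tilde D_tQ_t\|_F\gtrsim w_t\sqrt{p-k}\gtrsim\delta\|D_t\| .$$
On the other hand, $\tilde D_rQ_t=0$ for $r<t$. The same reasoning applies at all earlier times.

Thus the matrices $\tilde D_s/(\delta\|D_s\|)$ are bounded, and each is at distance $\gtrsim1$ from the span of its predecessors. For all scalars $\lambda_r$ it follows that
$$\sum_{r\le t}|\lambda_r|\,\delta\|D_r\|\lesssim\Big\|\sum_{r\le t}\lambda_rD_r\Big\|. \tag{10}$$

By (1), $M-X_t$ has nuclear norm $\lesssim(\sqrt k+\delta\sqrt p)\|D_t\|$. By (G1), the right side of the second bound in (3) is then $\lesssim\varepsilon\delta\|D_t\|$. Combining this with (10) and (6),
$$|c_{tr}|\lesssim\varepsilon\,w_t/w_r\qquad(r<t). \tag{11}$$

*Step 2: a factorization of $Z_t$.* We claim that
$$Z_t=(U_*+E)\,\Sigma\,(V_*+F)^\dagger+\tilde w_tN_t+R, \tag{12}$$
where $\Sigma$ is diagonal, $\frac12\Sigma_*\le\Sigma\le2\Sigma_*$, and
$$|Ez|_t+|Fz|_t\lesssim\varepsilon\|\Gamma_tz\|,\qquad|Fz|_t\lesssim\|e_{t+1}z\|,\qquad|R^\dagger u|_t\lesssim\varepsilon w_t\|u\|. \tag{13}$$

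Substitute $X_r=\mathcal P_rZ_r$ repeatedly in (5). This gives
$$Z_t=\sum_\pi c_\pi\,\Pi_\pi\big(\beta_\pi M+\tilde w_{r_l}N_{r_l}\big)\Pi_\pi'^\dagger .$$
The sum runs over chains $\pi=(t=r_0>r_1>\dots>r_l)$ with $l\ge0$, and
$$c_\pi=\prod_{i=1}^l(-c_{r_{i-1}r_i}),\qquad \beta_\pi=1+\sum_{r<r_l}c_{r_lr}=1+O(\varepsilon).$$
The matrices $\Pi_\pi$ and $\Pi'_\pi$ are the ordered products of the $\Pi_{r_i}$, $i\ge1$, with $r_i$ odd and even respectively. For $l\ge1$, (11) gives $|c_\pi|\lesssim\varepsilon w_t/w_{r_l}$.

Let $\chi_\pi$ and $\chi'_\pi$ be the corresponding products of the $\chi_{r_i}$, and write
$$\Pi_\pi U_*=U_*\chi_\pi+E_\pi,\qquad\Pi'_\pi V_*=V_*\chi'_\pi+F_\pi .$$
Telescoping with (H1) and (H4) gives
$$|E_\pi z|_t\lesssim\sum_{i\ge1,\ r_i\text{ odd}}\|e_{r_i}z\|,\qquad|F_\pi z|_t\lesssim\sum_{i\ge1,\ r_i\text{ even}}\|e_{r_i}z\| .$$
Then (12) holds with
$$\Sigma=\sum_\pi c_\pi\beta_\pi\chi_\pi\chi'_\pi\Sigma_*,\qquad E=\sum_\pi c_\pi\beta_\pi E_\pi\chi'_\pi\Sigma_*\Sigma^{-1},\qquad F=\sum_\pi c_\pi\beta_\pi F_\pi\chi_\pi\Sigma_*\Sigma^{-1},$$
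$$R=-E\Sigma F^\dagger+\sum_{\pi:\,l\ge1}c_\pi\big(\beta_\pi E_\pi\Sigma_*F_\pi^\dagger+\tilde w_{r_l}\Pi_\pi N_{r_l}\Pi_\pi'^\dagger\big).$$

The trivial chain dominates $\Sigma$, which gives the bounds on $\Sigma$. Next,
$$|Ez|_t\lesssim\varepsilon\sum_{r<t,\ r\text{ odd}}\frac{w_t}{w_r}\|e_rz\|,$$
and the same holds for $F$ with $r$ even. By (7), this proves the first two bounds in (13).

The last inequality in (7) gives
$$|F_\pi\Sigma_*E_\pi^\dagger u|_t\lesssim w_{r_l}\|u\|,\qquad|F\Sigma E^\dagger u|_t\lesssim\varepsilon^2w_t\|u\| .$$
Finally, consider $\Pi'_\pi N_{r_l}^\dagger\Pi_\pi^\dagger u$. If some $r_i$ with $i\ge1$ is even, this vector lies in an earlier subspace $S_r$. Otherwise it is $N_{r_l}^\dagger$ applied to a vector of $S_{r_l}$. In both cases its $|\cdot|_t$ norm is $\lesssim\|u\|$, by (H1) and (8). This proves (13).

We record two consequences, writing $\tilde U=U_*+E$. First, every $x\in S_{t+1}$ equals $X_t^\dagger u$ for some $u\in S_t$. By (12), (13) and (H1), any such pair satisfies
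$$x=(V_*+F)h+\xi,\qquad h=\Sigma\tilde U^\dagger u,\qquad|\xi|_{t+1}+\|\Gamma_t^{-1}V_*^\dagger\xi\|\lesssim w_t\|u\| . \tag{14}$$

Second, (H1), (H2) and (13) give $\|\Pi_t\tilde Uz\|\asymp\|\Gamma_tz\|$. Hence $\|\Gamma_t^{-1}\tilde U^\dagger u\|\lesssim\|u\|$ for $u\in S_t$. Also, every $v\in\mathbb R^k$ equals $\tilde U^\dagger u$ for some $u\in S_t$ with $\|u\|\lesssim\|\Gamma_t^{-1}v\|$. In particular, any $h$ supported on $\{j:\sigma_j\ge w_t\}$ arises in (14) from some $u$ with
$$w_t\|u\|\lesssim\|g_{t+1}^{-1}h\| . \tag{15}$$

*Step 3: the smallest singular value, (H3) and (H1).* Take $u,x,h$ as in (14), and let $K$ be a large constant. On the coordinates with $\sigma_j\le Kw_t$ we have $\Gamma_t\le K^t\gamma$. Splitting $\tilde U^\dagger u$ accordingly,
$$w_t\|\tilde U^\dagger u\|\lesssim\|h\|/K+K^t\varepsilon w_t\|u\| .$$
By (13), we may replace $U_*$ by $\tilde U$ in (H3) at time $t$. Combine this with (9) and $\|h\|\lesssim\|x\|+w_t\|u\|$. For $K$ large and then $\varepsilon$ small,
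$$w_t\|u\|\lesssim\|Q_tx\|+\|x\|/K . \tag{16}$$
In particular, $\sigma_p(X_t)\gtrsim w_t$.

Since $V_*^\dagger(V_*+F)=I+O(\varepsilon)$, (14) gives $\|x\|\lesssim\|V_*^\dagger x\|+w_t\|u\|$. Insert (16) and absorb $\|x\|/K$. As $\|Q_tx\|\le\|(I-\bar\Pi_{t-1})x\|$, this proves (H3) at time $t+1$.

By (16), $\|h\|\lesssim\|x\|$. Since $\Sigma\Gamma_t\le2w_tg_{t+1}$, we also have $\|g_{t+1}^{-1}h\|\lesssim w_t\|u\|\lesssim\|x\|$. Hence $\|\Gamma_{t+1}^{-1}h\|\lesssim\|x\|$. Now (8), (13) and (14) prove (H1) at time $t+1$.

*Step 4: (H4).* Suppose first that $z$ is supported where $g_{t+1}<1$. By (H1) at time $t+1$,
$$|\Pi_{t+1}V_*z|_{t+1}\lesssim\|\Pi_{t+1}V_*z\|\lesssim\|\Gamma_{t+1}z\|\le\|e_{t+1}z\| .$$
Suppose next that $z$ is supported where $g_{t+1}\ge1$. On these coordinates $\sigma_j>w_t$, so we may take $h=z$ in (15). The resulting $x\in S_{t+1}$ satisfies
$$|V_*z-x|_{t+1}=|Fz+\xi|_{t+1}\lesssim\|e_{t+1}z\| .$$
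Apply $I-\Pi_{t+1}$, which kills $x$ and is bounded in $|\cdot|_{t+1}$ by (H1). Adding the two cases proves (H4).

*Step 5: the initial overlap is not lost.* We claim that for each unit $y\in\mathbb R^k$ there is $x\in S_{t+1}$ with
$$\|x\|\lesssim1,\qquad\|\Gamma_{t+1}^{-1}(V_*^\dagger x-\gamma y)\|\lesssim\varepsilon . \tag{17}$$
By (G4), choose $x_1^\circ$ with $\|x_1^\circ\|\lesssim1$, $B_s^\dagger x_s^\circ=0$ for $s\le t$, and $B_{t+1}^\dagger x_{t+1}^\circ=\gamma y$. Starting from $x_1=x_1^\circ$, we construct $x_s\in S_s$ with $|x_s-x_s^\circ|_s\lesssim\varepsilon$.

Given $x_s$ with $s\le t$, say $s$ odd, use the factorization (12) at time $s$. By (13), $\|\Gamma_s^{-1}\tilde U^\dagger x_s\|\lesssim\varepsilon$. So there is $v\in S_s$ with $\|v\|\lesssim\varepsilon$ and $\tilde U^\dagger(x_s-v)=0$. Put $x_{s+1}=X_s^\dagger(x_s-v)/\tilde w_s$. Then
$$x_{s+1}-x_{s+1}^\circ=N_s^\dagger(x_s-x_s^\circ-v)+R^\dagger(x_s-v)/\tilde w_s .$$
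Its $|\cdot|_{s+1}$ norm is $\lesssim\varepsilon$, by (8), (H1) and (13). Taking $x=x_{t+1}$ proves (17).

*Step 6: (H2).* Normalize $\|\Gamma_{t+1}z\|=1$. It suffices to find $x\in S_{t+1}$ with $\|x\|\lesssim1$ and $\langle V_*z,x\rangle\gtrsim1$. Let $K$ again be a large constant.

If $\gamma\|z\|\ge K^{-2t-1}$, apply (17) with $y=z/\|z\|$. It gives $\langle V_*z,x\rangle\ge K^{-2t-1}-O(\varepsilon)$, which is enough.

Otherwise, partition $[k]$ into three sets. Let $I_1$ be the set where $g_{t+1}\ge K$. Let $I_2$ consist of the remaining $j$ with $\sigma_j\ge K^2w_t$, and let $I_3$ be the rest. On $I_3$ we have $\Gamma_{t+1}\le K^{2t}\gamma$, and on $I_2$ we have $\Gamma_t\le\Gamma_{t+1}/K$. Thus
$$\|\Gamma_{t+1}z_{I_3}\|\le1/K,\qquad\|\Gamma_tz_{I_2}\|\le1/K .$$
For $h$ supported on $I_1\cup I_2$ with $\|h\|\le1$ and $\|g_{t+1}^{-1}h\|\le1$, (13)–(15) give $x\in S_{t+1}$ with $\|x\|\lesssim1$ and
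$$|\langle V_*z,x\rangle-\langle z,h\rangle|\lesssim\|\Gamma_tz\|\,\big(\varepsilon+\|g_{t+1}^{-1}h\|\big).$$

- If $\|z_{I_1}\|\ge K^{-1/2}$, take $h=z_{I_1}/\|z_{I_1}\|$. Then $\langle z,h\rangle\ge K^{-1/2}$, and the error is $O(\varepsilon+1/K)$.
- If $\|z_{I_1}\|<K^{-1/2}$, take $h=\Gamma_{t+1}^2z_{I_2}$. Then $\langle z,h\rangle\ge1/2$, and the error is $\lesssim\|\Gamma_tz\|\le3K^{-1/2}$.

In both cases the main term dominates when $K$ is large and $\varepsilon$ is small. This proves (H2) and completes the induction. ∎

*Proof of Proposition 5.1.* By Lemma 5.3 and (6), $\sigma_p(X_s)\gtrsim\sqrt{n/d}\,n^{-a}\ge n^{-a-1/2}$. This proves the first claim.

For the second, let $I=\{j:\sigma_j\ge n^{\eta/4}w_s\}$. From time $s$ on, each entry of $\Gamma_t$ indexed by $I$ grows by a factor at least $n^{\eta/4}$ per step until it equals 1. Since $\gamma n^{m\eta/4}\ge1$, these entries equal 1 at time $s+m$. By (H2), Lemma 3.3 applies at that time. Finally, (6) gives
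$$\|M-M_I\|_F\le\sqrt k\,n^{\eta/4}w_s\lesssim n^{\eta/4}\delta\|D_s\| ,$$
and $\|D_{s+m}\|\le2\|D_s\|$ by (1). ∎

## 6 Proofs of the Main Results

*Proof of Theorem 3.1.* For each $t\le T$, let $\mathcal B$ be the set of regular trajectories of length $t$ that violate a conclusion of Proposition 5.1. Apply Lemma 4.2 and average over $U_*$, $V_*$ and $S_1$. The probability that $\mathcal E$ holds and the smoothed iteration lies in one of these sets is at most $n^{O(1)}e^{-cp}$.

Since $p\ge C_0\log n$, with probability at least $1-e^{-c_0p}$ this does not happen and the conclusions of Lemma 4.1 hold. We work on this event and distinguish two cases.

Suppose first that the smoothed iteration has $\|D_t\|<n^{-a}$ for some $t\le T$, and take the first such $t$. The trajectory up to time $t-1$ is regular, so $\sigma_p(X_s)\ge n^{-a-1}$ for $s<t$. By Lemma 4.1, Algorithm 1 has $\|D_t\|\le2n^{-a}$. By (1), its error at time $T$ is at most $4n^{-a}$.

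Otherwise the whole smoothed trajectory is regular. Then, whenever $s+m+1\le T$,
$$\|M-X_{s+m+1}\|_F\le\vartheta\,\big(\|M-X_s\|_F+\nu\big),\qquad\vartheta=O(n^{\eta/4}\delta)\le n^{-\eta/5}.$$
Applying this $\lceil5a/\eta\rceil$ times gives $\|M-X_T\|_F\le2n^{-a}+2\vartheta\nu$. By Lemma 4.1, the iterate of Algorithm 1 is within $n^{-a-2}$ of this $X_T$.

In both cases the error of Algorithm 1 is at most $4n^{-a}(\|M\|_F+\nu)+2\vartheta\nu$. Since $a=\alpha+1$ and $\delta\ge n^{-1/2}$, this is at most $n^{-\alpha}\|M\|_F+n^{\eta/3}\delta\nu$ for large $n$. ∎

*Proof of Corollary 3.2.* At time $T$ the error is at most $n^{-\alpha}\sqrt k\,\kappa\sigma_k\le\sigma_k/2$. Whenever $\|M-X_t\|_F\le\sigma_k/2$, we have $\|(I-\Pi_t)B_t\|\le1/2$. Lemma 3.3 then applies with $I=[k]$ and gives
$$\|M-X_{t+1}\|_F\lesssim\delta\|M-X_t\|_F .$$
Since $\delta\le n^{-\eta/2}$, the claim follows by induction. ∎

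## 7 Conclusion

With Gaussian measurements and a constant factor of extra columns, plain alternating minimization needs neither a careful start nor fresh samples. Any polynomial condition number affects only the constants in its sample size and iteration count. The view of the method as a noisy orthogonal iteration holds in a strong form: up to a polynomial factor in probability, the noise is Gaussian apart from a small memory term.

Three questions remain. The first is whether exactly $k$ columns suffice; our proof uses the extra columns to control the memory term and to preserve the initial overlaps. The second is whether $n^\eta$ can be replaced by a power of $\log n$, which would require control of that term over a growing number of steps. The third is whether a similar comparison holds for matrix completion.

## References

[Ano] Anonymous. *Provable matrix sensing using alternating minimization*. Manuscript.

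[AW09] Jean-Marc Azaïs and Mario Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[BM11] Mohsen Bayati and Andrea Montanari. *The dynamics of message passing on dense graphs, with applications to compressed sensing*. IEEE Transactions on Information Theory, 2011.

[BMN20] Raphaël Berthier, Andrea Montanari, and Phan-Minh Nguyen. *State evolution for approximate message passing with non-separable functions*. Information and Inference, 2020.

[Bol14] Erwin Bolthausen. *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*. Communications in Mathematical Physics, 2014.

[CCPV25] Michael Celentano, Chen Cheng, Ashwin Pananjady, and Kabir Aladin Verchand. *State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees*. Preprint, 2025.

[CLP24] Kabir Aladin Chandrasekher, Mengqi Lou, and Ashwin Pananjady. *Alternating minimization for generalized rank one matrix sensing: Sharp predictions from a random initialization*. Information and Inference, 2024.

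[CP11] Emmanuel J. Candès and Yaniv Plan. *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*. IEEE Transactions on Information Theory, 2011.

[HMT11] Nathan Halko, Per-Gunnar Martinsson, and Joel A. Tropp. *Finding structure with randomness*. SIAM Review, 2011.

[HP14] Moritz Hardt and Eric Price. *The noisy power method: A meta algorithm with applications*. In *NIPS*. 2014.

[HW14] Moritz Hardt and Mary Wootters. *Fast matrix completion without the condition number*. In *COLT*. 2014.

[JMD10] Prateek Jain, Raghu Meka, and Inderjit S. Dhillon. *Guaranteed rank minimization via singular value projection*. In *NIPS*. 2010.

[JNS13] Prateek Jain, Praneeth Netrapalli, and Sujay Sanghavi. *Low-rank matrix completion using alternating minimization*. In *STOC*. 2013. `arXiv:1212.0467`.

[LH26] Zhenxuan Li and Meng Huang. *Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity*, 2026. `arXiv:2604.00060`.

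[LS23] Kiryung Lee and Dominik Stöger. *Randomly initialized alternating least squares: Fast convergence for matrix sensing*. SIAM Journal on Mathematics of Data Science, 2023. `arXiv:2204.11516`.

[Mui82] Robb J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[RFP07] Benjamin Recht, Maryam Fazel, and Pablo A. Parrilo. *Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization*, 2007. `arXiv:0706.4138`.

[SZ24] Dominik Stöger and Yizhe Zhu. *Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity*, 2024. `arXiv:2408.13276`.

[Ver18] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wed72] Per-Åke Wedin. *Perturbation bounds in connection with singular value decomposition*. BIT, 1972.

[XSCM23] Xingyu Xu, Yandi Shen, Yuejie Chi, and Cong Ma. *The power of preconditioning in overparameterized low-rank matrix sensing*. In *ICML*. 2023.
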